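\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\CN}{\mathcal{N}_{\mathbb{C}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\om}{\omega}
\newcommand{\vphi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Estimation of the distribution of random periods\\
above and below the detection threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
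We observe $J$ periodic signals in Gaussian white noise during a time $T$ and estimate the
H\"older density of their random frequencies, which lie in a band narrower than an octave. Each
signal has its own unknown deterministic waveform, of Sobolev smoothness $s>1/2$ and with first
harmonic bounded away from zero. We find the pointwise minimax risk up to powers of $\log T$
whenever $J$, the signal-to-noise ratio $S$ and $1/S$ are at most polynomial in $T$, and its exact
order when $S$ exceeds a large multiple of $\log T$. If $S=\lambda\log T$ with $\lambda<1$, a single
record can be indistinguishable from noise. Yet the density can be estimated consistently from
$J\asymp T^a$ records if and only if $a>\kappa(\lambda)$, where $\kappa(\lambda)=1-2\lambda$ for
$\lambda\leq1/3$ and $\kappa(\lambda)=(1-\lambda)^2/(4\lambda)$ otherwise. In this regime the unknown
waveforms divide the effective number of records by
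$\exp\{(C_\lambda+o(1))(\log T)^{1/(2s+1)}\}$. We compute $C_\lambda$ and give weights on the
harmonics which attain it.
\end{abstract}

{\small\noindent
\textbf{Keywords}: Semiparametric statistics, Period estimation, Mixing density, Minimax rates,
Second order properties.\\
\textbf{Subject Class. MSC-2020}: 62G05, 62G07, 62G20.}

\section{Introduction}

This paper deals with the estimation of the density $\vphi$ of i.i.d.\ frequencies
$\om_1,\dots,\om_J$ from the records
\begin{equation}\label{model}
dY_j(t)=f^{[j]}(\om_jt)\,dt+\sigma\,dW_j(t),\qquad |t|\leq T/2,\quad j=1,\dots,J.
\end{equation}
The $W_j$ are independent Brownian motions, independent of the frequencies, and $\sigma$ is known.
The waveforms $f^{[j]}$ are unknown deterministic $2\pi$-periodic functions, which may all be
different. The density of the periods $2\pi/\om_j$ is obtained from $\vphi$ by a change of variable.
We normalize the waveforms to have mean square at least one and call
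\[
S=\frac{T}{2\sigma^2}
\]
the signal-to-noise ratio of a record. Model \eqref{model} describes a population of oscillators,
such as the targets of a laser vibrometer \cite{LLL} or the variable stars of a survey \cite{HRR}.

Castillo and Loubes \cite{CL} studied the corresponding question for random shifts of symmetric
curves, each observed at $n$ points. They estimate every shift semiparametrically and apply a kernel
estimator to the results. For a $\beta$-H\"older density with $\beta>1$, their squared error has the
order $J^{-2\beta/(2\beta+1)}$ of direct observations until it reaches
$(n/\log n)^{-2\beta/(\beta+2)}$, and they ask whether this second rate is optimal. They also point
to the law of random periods as an important further application. Their method needs an accurate
estimate from each curve. For periods this is a real restriction, because frequency estimation
breaks down abruptly when $S$ falls below $\log T$. This is the threshold effect, see \cite{RB}.

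For a single record and a fixed noise level, the period of a signal of unknown shape can be
estimated at rate $T^{-3/2}$, see \cite{Gol,HRR} and, for a Bayesian result, \cite{Serra}. The
unknown shape affects only the second order term of the risk, which was studied in \cite{Cas}
following \cite{DGT}. The law of random shifts is considered in \cite{TIR,BG}, and bias corrections
for distributions of estimated individual effects in \cite{JW,OY}. Minimax rates that depend on both
the number of individuals and the information per individual have recently been studied for binomial
and Poisson mixtures \cite{LK,Fat}. We know of no such result for model \eqref{model}.

We work with frequencies confined to less than an octave, waveforms of Sobolev smoothness $s>1/2$
with first harmonic bounded away from zero, and $J$, $S$, $1/S$ at most polynomial in $T$. Our main
result, Theorem \ref{main}, is that the minimax squared error at a point is, up to powers of
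$\log T$,
\begin{equation}\label{rateintro}
(1+J\Pi)^{-\frac{2\beta}{2\beta+1}}+\{T^2(1+S)\}^{-\beta}.
\end{equation}
The number $\Pi\leq1$ is explicit and measures the worth of one record, in units of one directly
observed frequency. It is of order $S^2/T$ for bounded $S$ and equals $1$ for $S\geq\log T$. For
$S=\lambda\log T$ with $0<\lambda<1$,
\begin{equation}\label{kappa}
\Pi=T^{-\kappa(\lambda)}e^{-(C_\lambda+o(1))(\log T)^{1/(2s+1)}},\qquad
\kappa(\lambda)=\begin{cases}1-2\lambda,&\lambda\leq1/3,\\
(1-\lambda)_+^2/(4\lambda),&\lambda\geq1/3,\end{cases}
\end{equation}
with $C_\lambda$ given in Corollary \ref{second}. So the law of the periods can be learned at a
polynomial rate in a regime where the periods themselves cannot be estimated. The second factor of
$\Pi$ is the cost of the unknown waveforms, and it exceeds every power of $\log T$. When $S$ is above
a large multiple of $\log T$, Theorem \ref{strong} gives the exact order of the risk. It shows that
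the analogue for periods of the second rate of \cite{CL} is not optimal.

For weak signals we keep the weighted sum of periodograms used in \cite{Cas,CL}, but we do not
maximize it. It serves instead to weight every trial frequency of every record, in such a way that
false alarms contribute zero on average. Several ideas come from elsewhere. The function $\kappa$ is,
after a change of parameters, the detection boundary for sparse normal mixtures of Ingster
\cite{Ing} and Donoho and Jin \cite{DJ}, and truncating the likelihood ratio is standard in that
problem. Our least favourable prior is a conditioned Gaussian law, as in Pinsker \cite{Pin}, and we
handle the conditioning as Gallager \cite{Gal} handles a power constraint. For strong signals we use
the ratio that underlies spectrogram reassignment \cite{AF}, and we remove the bias with complex
noise, a device due to Stefanski \cite{Ste}.

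Section \ref{sec:one} defines the statistics computed from one record and states their properties.
Section \ref{sec:dens} constructs the density estimators and establishes the minimax rates. The
technical proofs are in Section \ref{sec:app}.

\section{Semiparametric analysis of one record}\label{sec:one}

In this section the index $j$ is omitted. We put $\ell=\log T$ and $I=T^2S$, which is the order of
the Fisher information for $\om$. We write $\widehat w(u)=\int w(t)e^{iut}dt$, and $\CN(m,v)$ is the
circular complex Gaussian law with mean $m$ and variance $v$.

\subsection{Fourier statistics in the period model}

\paragraph{Working assumptions.} Fix $s>1/2$, $L>1$, $\rho\in(0,1)$ and $\beta,M,A>0$.
\begin{itemize}
\item[(A1)] The frequencies lie in $\Omega=[\om_-,\om_+]$, where $0<\om_-<\om_+<2\om_-$.
\item[(A2)] The waveforms belong to the set $F$ of functions
$f(u)=\sqrt2\,\Re\sum_{k\geq1}f_ke^{iku}$ such that
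\[
\|f\|^2:=\sum_{k\geq1}|f_k|^2\geq1,\qquad |f_1|^2\geq\rho,\qquad\sum_{k\geq1}k^{2s}|f_k|^2\leq L .
\]
\item[(A3)] The density $\vphi$ belongs to the set $\cH$ of densities supported in $\Omega$ whose
H\"older norm of order $\beta$ on $\dR$, which includes the supremum norm, is at most $M$. It is
estimated at a fixed interior point $x$ of $\Omega$. The radius $M$ is large enough for $\cH$ to
contain a density $\vphi_0$ of norm less than $M$ with $\vphi_0(x)>0$.
\item[(A4)] $1\leq J\leq T^A$ and $T^{-A}\leq S\leq T^A$.
\end{itemize}
These assumptions are in force throughout, and all statements hold for $T$ large enough. The positive
constants $c,C$ may change from line to line. They depend only on the fixed quantities above, and not
on $T$, $S$, $J$, $\vphi$ or the waveforms. A quantity is \emph{negligible} if it is uniformly
$O(T^{-k})$ for every $k$.

Let $K$ be a real even kernel such that $\widehat K$ is $C^\infty$, supported in $[-1,1]$ and equal
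to $1$ near $0$. Put $K_b=b^{-1}K(\cdot/b)$. Then $K$ is entire and
\begin{equation}\label{kernel}
|K_b*\vphi(x)-\vphi(x)|\leq Cb^\beta,\qquad
|K(u+z)|\leq\frac{Ce^{2|z|}}{1+|u|}\quad(u\in\dR,\ z\in\mathbb C).
\end{equation}

\paragraph{Windows.} Define $\eta$ by $\widehat\eta(u)=\exp\{-u^2/(1-u^2)\}\mathbf 1_{|u|<1}$. It
is classical that $|\eta(t)|\leq Ce^{-c\sqrt{|t|}}$. Put
\[
\Delta=\ell^5/T,\qquad\eta_\Delta(t)=\Delta\eta(\Delta t),\qquad T'=T(1-1/\ell),\qquad
w=\eta_\Delta*w_0(\cdot/T'),
\]
where $w_0$ is either the rectangle $\mathbf 1_{[-1/2,1/2]}$ or the triangle $(1-2|t|)_+$. The
function $\gamma=\widehat w/\widehat w(0)$ is real and even, vanishes outside $(-\Delta,\Delta)$, and
satisfies $|\gamma|\leq1$ and $|\gamma(u)-1|\leq CT|u|$. Let
$S'=\widehat w(0)^2/(2\sigma^2\|w\|_2^2)$. For the rectangle, Plancherel's formula gives
$T'-C/\Delta\leq\|w\|_2^2\leq T'$, so $S(1-1/\ell)\leq S'\leq S$. For the triangle, $S'\geq S/2$ and
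$|\gamma(u)|\leq C(Tu)^{-2}$.

For $\xi\geq\om_-/2$ and a real function $\psi$, define $w_\xi^\psi$ by
$\widehat{w_\xi^\psi}(v)=\psi(v)\widehat w(v-\xi)$, and set
\[
Z^\psi(\xi)=\frac1{\sigma\|w\|_2}\int w_\xi^\psi(t)\,dY(t),\qquad Z=Z^1,\qquad
c^\psi(\xi)=\frac{\int\psi(v)\gamma(v-\xi)^2dv}{\int\gamma(v)^2dv}.
\]
Thus $Z$ is a windowed Fourier transform of the record, and $Z^\psi$ is the same transform after
filtering by $\psi$. We use only $\psi=1$, $\psi=\mathrm{id}$, and $\psi=K_b(\cdot-x)$ with
$\Delta\leq b\leq1$. In the last case $w_\xi^\psi$ is the convolution of $w(t)e^{-i\xi t}$ with a
bounded function supported in $[-T/\ell^5,T/\ell^5]$. In all three cases, therefore, the $L^1$ and
$L^2$ norms of $w_\xi^\psi$ outside $[-T/2,T/2]$ are at most $T^Ce^{-c\ell^2}$.

The estimators use the integrals restricted to $[-T/2,T/2]$. For the analysis we prolong
\eqref{model} to the whole line. Since $F$ is uniformly bounded, this changes $Z^\psi(\xi)$ by a
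Gaussian variable with negligible mean and variance. For the prolonged record, Plancherel's formula
gives the following facts, conditionally on $\om$.
\begin{itemize}
\item[(F1)] The centred variables $\zeta^\psi(\xi)=Z^\psi(\xi)-\bE(Z^\psi(\xi)|\om)$ are jointly
circular Gaussian, and $\bE\,\zeta^\psi(\xi)\overline{\zeta^{\psi'}(\xi)}=c^{\psi\psi'}(\xi)$. Two
families of such variables are independent if their sets of arguments are at distance at least
$2\Delta$.
\item[(F2)] $\bE(Z^\psi(\xi)|\om)=\sqrt{S'}\sum_{k\geq1}f_k\psi(k\om)\gamma(k\om-\xi)$. By (A1), only
$k=1$ contributes when $\xi$ belongs to $\Omega^+=[\om_--\Delta,\om_++\Delta]$.
\end{itemize}

\subsection{Strong signals: a complex estimator of the frequency}

Here we use the triangular window. With an auxiliary Brownian motion $W'$, form the two records
$Y\pm\sigma W'$. Given $\om$ they are independent, each with noise level $\sqrt2\sigma$, and we
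normalize their Fourier statistics accordingly. From the first one, compute a maximizer $\tilde\om$
of $|Z|$ over a regular grid of $\Omega$ whose mesh is a small constant times $1/T$. From the second
one, compute
\[
\widehat\om=Z^{\mathrm{id}}(\tilde\om)/Z(\tilde\om).
\]
This is a complex number. We keep its imaginary part, because it cancels the blurring caused by the
error in the real part. Let $V$ be the projection of $\Re K_b(\widehat\om-x)$ on $[-T/b,T/b]$.

\begin{lem}[Bias and variance]\label{lem:V}
There are constants $C_1\geq A+1$ and $c_1\in(0,1)$ such that, if $S\geq C_1\ell$ and
$(c_1I\ell)^{-1/2}\leq b\leq1$, then
\[
|\bE V-\vphi(x)|\leq Cb^\beta,\qquad\bE V^2\leq Cb^{-1}\exp\{C/(Ib^2)\}.
\]
\end{lem}

\subsection{Weak signals: weighting the trial frequencies}

\paragraph{The sequence of weights.} For any $S>0$, let
\[
\tau=\min\Big\{1,\frac{(\ell-S)_+}{2S}\Big\},\qquad p=1+\tau .
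\]
This value of $\tau$ minimizes $-\tau\ell+\tau(1+\tau)S$ over $[0,1]$. For $k\geq1$ put
\begin{equation}\label{weights}
y_k=\min\{1,\nu(k^{2s}-1)\},\qquad g_k=p-\tau y_k,\qquad h_k=\frac{p(1-y_k)}{g_k},
\end{equation}
where $\nu>0$ solves
\begin{equation}\label{nu}
\sum_{k\geq2}h_k=p(L-1)S\nu .
\end{equation}
The left side is continuous and nonincreasing in $\nu$, from $+\infty$ to $0$, so there is exactly
one solution. We have $h_1=1$ and $1-y_k\leq h_k\leq1$. Let $N$ be the last index with $h_k>0$, and
define
\begin{gather}
D=\sum_{k\geq2}(\tau h_k-\tau\log y_k-\log g_k),\qquad
q=p^2S+\sum_{k\geq2}(\tau h_k-p\log y_k),\nonumber\\
\Pi=\min(S,1)^2\exp(-\tau\ell+p\tau S-D).\label{Pi}
\end{gather}
Note that $\Pi=1$ when $S\geq\ell$. From now on $S_0\geq1$ is a large constant, chosen after $C_1$.

\begin{lem}[Size of the weights]\label{lem:w}
We have $D\geq0$, and $D\leq C$ if $S\leq S_0$. If $S\geq S_0$, then
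$N\asymp S\nu\asymp S^{1/(2s+1)}$ and $|q-p^2S|\leq CN$. If $S\to\infty$ with $\tau>0$ fixed, then
\[
D\sim(2s+1)\,p\tau\,\iota_\tau^{\frac{2s}{2s+1}}\{(L-1)S\}^{\frac1{2s+1}},\qquad
\text{where }\ \iota_\tau=\int_0^1\frac{1-u^{2s}}{1+\tau-\tau u^{2s}}\,du .
\]
\end{lem}

\paragraph{Construction of the statistic.} Let $S\leq C_1\ell$ and use the rectangular window. For a
complex sequence $z$, put
\[
Q(z)=\sum_{k=1}^Nh_k|z_k|^2,\qquad\chi(z)=\frac1{1+e^{q-Q(z)}} .
\]
If $S<S_0$, take instead $\chi\equiv1$ and $N=1$. Write $\chi_\xi$ for the value of $\chi$ at
$(Z(k\xi))_{k\geq1}$, and define
\begin{align}
\Phi^\psi(\xi)&=\chi_\xi\Big[Z^\psi(\xi)\overline{Z(\xi)}
-c^\psi(\xi)\big\{1+(1-\chi_\xi)|Z(\xi)|^2\big\}\Big],\label{Phi}\\
U^\psi&=\frac1\Delta\,\Re\int_{\Omega^+}\Phi^\psi(\xi)\,d\xi .\nonumber
\end{align}
The factor $\chi_\xi$ selects the trial frequencies at which the criterion $Q$ is large. These
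include noise peaks, and also rational multiples of $\om$, at which some harmonics of $\xi$ and $\om$
coincide. The bracket in \eqref{Phi} makes both kinds contribute zero on average.

\paragraph{Properties.} Let $\bE_\mu$ denote expectation when the $z_k$ are independent with laws
$\CN(\mu_k,1)$. Put $P(\mu)=\bE_\mu\chi$ and $\alpha=\bE_0\chi^2$. Noncentral chi-square laws are
stochastically ordered, so $P(\mu)$ is a nondecreasing function of each $|\mu_k|$. For $f\in F$, let
$\mu^f=(\sqrt{S'}f_k)_{k\geq1}$.

\begin{lem}[Level and power]\label{lem:P}
Let $S_0\leq S\leq C_1\ell$, $f\in F$ and $\mu=\mu^f$. Then
\begin{itemize}
\item[(i)] $\alpha\leq2e^{-p^2S-D}$;
\item[(ii)] $P(\mu)\geq cS^{-1/2}e^{-\tau^2S-D}$;
\item[(iii)] $P(\mu')\leq CP(\mu)$ whenever $\|\mu'\|^2\leq\|\mu\|^2-|\mu_1|^2$;
\item[(iv)] $P(\mu')\geq cP(\mu)$ whenever $\sum_{k\leq N}|\mu'_k-\mu_k|^2\leq1/\ell$.
\end{itemize}
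\end{lem}

\begin{lem}[Moments of the statistic]\label{lem:U}
Let $S\leq C_1\ell$, $\Delta\leq b\leq1$ and $f\in F$. There is a number
$m_f\geq\ell^{-C}SP(\mu^f)$, which depends neither on $\om$ nor on $\psi$, such that for $\psi=1$ and
for $\psi=K_b(\cdot-x)$ the prolonged record satisfies
\[
\bE(U^\psi|\om)=m_f\,\psi(\om),\qquad\Var U^\psi\leq\ell^Cb^{-1}\{T\alpha+P(\mu^f)\}.
\]
Restricting the record to $[-T/2,T/2]$ changes $U^\psi$ by a variable of negligible $L^2$ norm.
\end{lem}

The last lemma is a converse. It says that no use of the record can do better than $\Pi$.

\begin{lem}[Information in one record]\label{lem:info}
There is a probability law on $F$ with the following property. Draw $f$ from it, independently of
$\om$. If $\vphi_0+d$ is a density and $|d|\leq\varepsilon\vphi_0$, then the squared Hellinger
distance between the laws of the record under $\vphi_0$ and under $\vphi_0+d$ is at most
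$\ell^C\,\Pi\,\varepsilon\|d\|_1$.
\end{lem}

\section{Nonparametric estimation of the distribution of the frequencies}\label{sec:dens}

\subsection{The plugged empirical measure}

The first estimator studied in \cite{CL} is the empirical measure of individual estimates. It fails
below the threshold, however these estimates are chosen.

\begin{prop}[One record looks like noise]\label{invisible}
Let $S=\lambda\ell$ with $\lambda\in(0,1)$ fixed. The total variation distance between the law of one
record and the law of $\sigma W$ tends to $0$, uniformly over $\vphi\in\cH$ and over $f\in F$ with
$\|f\|=1$.
\end{prop}

The proof is in Section \ref{sec:app}. Suppose that the waveforms have norm one and that each
$\check\om_j$ is a function of $Y_j$ alone. Then the expectation of
$J^{-1}\sum_j\delta_{\check\om_j}$ is within $o(1)$, in total variation, of a measure that does not
depend on $\vphi$. So this estimator cannot be weakly consistent at two different densities, whatever
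the number of records.

\subsection{Estimation of the density from strong signals}

The minimax risk is
\[
R=\inf_{\widehat\vphi}\ \sup_{\vphi\in\cH}\ \sup_{f^{[1]},\dots,f^{[J]}\in F}
\bE\{\widehat\vphi(x)-\vphi(x)\}^2 .
\]
By convexity, allowing randomized estimators does not change $R$. The lower bounds use Le Cam's two
point method \cite[Chapter 2]{Tsy} in the following form. Draw the waveforms i.i.d.\ from a law on
$F$, independently of the frequencies. If $\vphi_1\in\cH$ and the laws of one record under $\vphi_0$
and $\vphi_1$ are at squared Hellinger distance at most $1/J$, then
\begin{equation}\label{lecam}
R\geq c\,|\vphi_1(x)-\vphi_0(x)|^2 .
\end{equation}

\begin{thm}[Exact order for strong signals]\label{strong}
Assume (A1)--(A4) and $S\geq C_1\log T$. Put $\cL=\log(2+J/I^{\beta+1/2})$. Then
\[
R\asymp J^{-\frac{2\beta}{2\beta+1}}+(I\cL)^{-\beta},
\]
and this order is attained by $\widehat\vphi(x)=J^{-1}\sum_jV_j$ for a suitable bandwidth.
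\end{thm}

In this range, the rate of direct observations holds if and only if $J=O(I^{\beta+1/2})$. For a fixed
noise level this reads $J=O(T^{3\beta+3/2})$. The bounds of \cite{CL}, with $n$ replaced by $I$,
would give that rate only for $J\leq(I/\log I)^{(2\beta+1)/(\beta+2)}$, and a polynomially larger
risk once $J$ is polynomially beyond this value.

\begin{proof}
\emph{Upper bound.} Let $r=J/I^{\beta+1/2}$ and $b=\max\{J^{-1/(2\beta+1)},(c_2I\cL)^{-1/2}\}$. Since
$\cL\leq(A+1)\ell$, Lemma \ref{lem:V} applies if $c_2$ is small. For $c_2$ small enough it bounds the
risk by $Cb^{2\beta}+C(2+r)^{1/2}/(Jb)$. Moreover
\[
Jb^{2\beta+1}\geq\max(1,r\cL^{-\beta-1/2})\geq c(2+r)^{1/2},
\]
so the risk is at most $Cb^{2\beta}$.

\emph{Lower bound.} Take all waveforms equal to $\sqrt2\cos$. The records can be simulated from the
$\om_j$, so the usual bound $R\geq cJ^{-2\beta/(2\beta+1)}$ holds. For the second term, let $\bP_0$ be
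the law of $\sigma W$, let $m_z(t)=\sqrt2\cos(zt)$ for complex $z$, and put
\[
\Lambda_z=\exp\Big(\frac1{\sigma^2}\int_{-T/2}^{T/2}m_z\,dY
-\frac1{2\sigma^2}\int_{-T/2}^{T/2}m_z^2\,dt\Big).
\]
For real $\om$ and $|v|\leq1/T$ we have $|m_{\om+iv}-m_\om|\leq\sqrt2\,T|v|$ on $[-T/2,T/2]$. Hence
\begin{equation}\label{cplx}
\bE_0\frac{|\Lambda_{\om+iv}|^2}{\Lambda_\om}
=\exp\big(\|m_{\om+iv}-m_\om\|_2^2/\sigma^2\big)\leq e^{4Iv^2},\qquad
\bE_0|\Lambda_{\om+iv}|\leq e^{2Iv^2}.
\end{equation}
Take $v=(\cL/I)^{1/2}$, which is at most $1/T$ because $C_1\geq A+1$, and $b=(9I\cL)^{-1/2}$. Let
$d_0(z)=\int_1^2e^{iuz}a(u)du$, where $a$ is a smooth density supported in $(1,2)$. Integration by
parts gives $|d_0(u+iu')|\leq C_ke^{-u'}(1+|u|)^{-k}$ for $u'\geq0$ and every $k$. Put
$d(\om)=c_3b^\beta\Re d_0((\om-x)/b)$, so that $\int d=0$ and $d(x)=c_3b^\beta$.

Let $\vartheta\geq0$ be a fixed smooth function, equal to $1$ on an interval $O$ around $x$ and
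supported where $\vphi_0\geq\vphi_0(x)/2$. Define
$\vphi_1=\vphi_0+\vartheta\,(d-\int\vartheta d/\int\vartheta)$. For small $c_3$ we have
$\vphi_1\in\cH$. Since $b\leq1/T$, the function $\vphi_1-\vphi_0-d$ is negligible in $L^1$ and at $x$.

The map $z\mapsto\Lambda_z$ is entire with values in $L^1(\bP_0)$, and bounded on the strip
$|\mathrm{Im}\,z|\leq v$. We may therefore move the line of integration:
\[
\int d(\om)\Lambda_\om\,d\om
=c_3b^\beta\,\Re\int d_0\Big(\frac{\om+iv-x}b\Big)\Lambda_{\om+iv}\,d\om .
\]
Let $X_1$ be the contribution of $\om\in O$ to the right side, and let
$\Lambda^{(i)}=\int\vphi_i(\om)\Lambda_\om d\om$. Then $\Lambda^{(1)}-\Lambda^{(0)}=X_1+X_2$, where
$\bE_0|X_2|$ is negligible by \eqref{cplx} and the decay of $d_0$. By the Cauchy--Schwarz inequality
and \eqref{cplx},
\[
\bE_0\frac{X_1^2}{\Lambda^{(0)}}\leq c_3^2b^{2\beta}e^{4Iv^2}
\int_O\frac{|d_0((\om+iv-x)/b)|^2}{\vphi_0(\om)}\,d\om
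\leq Cc_3^2b^{2\beta+1}e^{4\cL-6\cL}\leq\frac{Cc_3^2}J .
\]
Distinguishing the cases $|X_1|\geq|X_2|$ and $|X_1|<|X_2|$, we bound the squared Hellinger distance
by
\[
\bE_0\frac{(X_1+X_2)^2}{\Lambda^{(0)}+\Lambda^{(1)}}
\leq4\,\bE_0\frac{X_1^2}{\Lambda^{(0)}}+2\,\bE_0|X_2|,
\]
which is at most $1/J$ for small $c_3$. Now \eqref{lecam} gives $R\geq cb^{2\beta}$.
\end{proof}

\subsection{Estimation of the density across the threshold}

For $S\leq C_1\ell$, take $b=\max\{\Delta,(1+J\Pi)^{-1/(2\beta+1)}\}$ and $\psi=K_b(\cdot-x)$. Define
\begin{equation}\label{est}
\widehat\vphi(x)=\text{the projection on $[0,M]$ of }\
\frac{\sum_{j=1}^JU_j^\psi}{\sum_{j=1}^JU_j^1},
\end{equation}
with the value $0$ if the denominator vanishes. By Lemma \ref{lem:U}, the waveforms enter the means
of the numerator and of the denominator through the same factor. They need not be estimated.

\begin{thm}[Minimax risk]\label{main}
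Assume (A1)--(A4) and let $\Pi$ be given by \eqref{Pi}. Then
\begin{align*}
R&\leq\ell^C(1+J\Pi)^{-\frac{2\beta}{2\beta+1}}+\ell^C\{T^2(1+S)\}^{-\beta},\\
R&\geq c\,(1+\ell^CJ\Pi)^{-\frac{2\beta}{2\beta+1}}+\ell^{-C}\{T^2(1+S)\}^{-\beta}.
\end{align*}
The upper bound is attained by \eqref{est} if $S\leq C_1\ell$, and by the estimator of Theorem
\ref{strong} otherwise.
\end{thm}

\begin{proof}
For $S\geq C_1\ell$ we have $\Pi=1$ and the result follows from Theorem \ref{strong}. Let
$S\leq C_1\ell$.

\emph{Upper bound.} The loss is at most $M^2$, so we may assume $J\Pi\geq1$. Write $P_j$ for
$P(\mu^f)$ at $f=f^{[j]}$, and put $P_*=\min_jP_j$, $m=\sum_jm_{f^{[j]}}$ and $v=K_b*\vphi(x)$. By
Lemma \ref{lem:U}, for prolonged records, $\sum_jU_j^1$ has mean $m$ and $\sum_j(U_j^\psi-vU_j^1)$ has
mean zero. On the event $\{\sum_jU_j^1\geq m/2\}$,
\[
|\widehat\vphi(x)-\vphi(x)|\leq|v-\vphi(x)|+\frac2m\Big|\sum_j(U_j^\psi-vU_j^1)\Big| .
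\]
We bound the probability of the complement by Chebyshev's inequality. Since $m\geq T^{-C}$,
restricting the records to $[-T/2,T/2]$ adds only negligible terms. With \eqref{kernel}, the risk is
at most
\[
Cb^{2\beta}+\frac{\ell^C}b\,\frac{JT\alpha+\sum_jP_j}{S^2(\sum_jP_j)^2}
\leq Cb^{2\beta}+\frac{\ell^C}{JbS^2}\Big(\frac{T\alpha}{P_*^2}+\frac1{P_*}\Big).
\]
If $S<S_0$, then $\alpha=P_*=1$ and $\Pi\asymp S^2/T$. If $S\geq S_0$, put $r=\ell-(1+2\tau)S$. The
definition of $\tau$ gives $\tau r=r_+$, so $1/\Pi=\exp(r_++\tau^2S+D)$. By Lemma \ref{lem:P},
\[
\frac{T\alpha}{P_*^2}+\frac1{P_*}\leq CS(e^r+1)e^{\tau^2S+D}\leq\frac{CS}\Pi .
\]
In both cases the risk is at most $Cb^{2\beta}+\ell^C/(J\Pi b)$, and the choice of $b$ gives the
result.

\emph{Lower bound.} Noise can be added to the records, so $R$ is nonincreasing in $S$. Theorem
\ref{strong} at $S=C_1\ell$ then gives $R\geq c(T\ell)^{-2\beta}$, which accounts for the second
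term. For the first term, fix a smooth function $d_1$ with small support, zero integral and
$d_1(0)=1$. Let $d=c_3b^\beta d_1((\cdot-x)/b)$ with $b\leq1$. For small $c_3$ we have
$\vphi_0+d\in\cH$ and $|d|\leq Cc_3b^\beta\vphi_0$. Lemma \ref{lem:info} bounds the squared Hellinger
distance by $\ell^C\Pi b^{2\beta+1}$. Take $b=(1+\ell^CJ\Pi)^{-1/(2\beta+1)}$ and apply
\eqref{lecam}.
\end{proof}

\begin{cor}[Phase diagram and second order expansion]\label{second}
Assume (A1)--(A3). Let $S=\lambda\log T$ and $J\asymp T^a$ with $\lambda,a>0$ fixed, and let
$\kappa=\kappa(\lambda)$ be as in \eqref{kappa}. Then $R\to0$ if and only if $a>\kappa$, and
\[
\frac{\log R}{\log T}\longrightarrow-2\beta\min\Big\{\frac{(a-\kappa)_+}{2\beta+1},1\Big\}.
\]
If $\lambda<1$ and $\kappa<a<\kappa+2\beta+1$, then
\[
\log R=-\frac{2\beta}{2\beta+1}
\Big\{(a-\kappa)\log T-(C_\lambda+o(1))(\log T)^{\frac1{2s+1}}\Big\},
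\]
where, with $\tau=\min\{1,(1-\lambda)/(2\lambda)\}$,
\[
C_\lambda=(2s+1)\,\tau(1+\tau)\,\{(L-1)\lambda\}^{\frac1{2s+1}}
\Big(\int_0^1\frac{1-u^{2s}}{1+\tau-\tau u^{2s}}\,du\Big)^{\frac{2s}{2s+1}}.
\]
\end{cor}

\begin{proof}
We have $\tau-\tau(1+\tau)\lambda=\kappa$, so $\Pi=T^{-\kappa}e^{-D}$. If $\lambda\geq1$, then $D=0$.
If $\lambda<1$, Lemma \ref{lem:w} gives $D\sim C_\lambda\ell^{1/(2s+1)}$, which is much larger than
$\log\ell$. In particular $\ell^CJ\Pi\to0$ when $a\leq\kappa$. All the claims now follow from Theorem
\ref{main}.
\end{proof}

\begin{rem}
In the limiting case $L=1$ the waveforms are sinusoids of unknown phase. The proofs then apply with
$y_k=1$ for $k\geq2$ and with a point mass as the prior in Lemma \ref{lem:prior} below, and they give
$D=0$. So $e^D$ is, up to logarithms, the loss in effective sample size due to the unknown shapes. The
weights that achieve it are asymptotically
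\[
h_k=\frac{(1+\tau)\{1-(k/N)^{2s}\}}{1+\tau-\tau(k/N)^{2s}},\qquad k\leq N .
\]
As $\lambda$ increases to $1$ they approach the Pinsker-type weights used in the algorithm of
\cite{CL}, here with exponent $2s$.
\end{rem}

\begin{rem}
The tuning of our estimators uses the constants of the classes, and adaptation is not addressed.
Neither are discrete sampling, bands wider than an octave, and waveforms that depend on the
frequency. For $S<C_1\log T$ the exact power of $\log T$ in \eqref{rateintro} remains open.
\end{rem}

\section{Appendix}\label{sec:app}

We use the notation
\[
B(\mu)=\sum_{k\geq2}y_k|\mu_k|^2,\qquad\bar B=(L-1)S\nu,\qquad
G=\sum_{k\geq2}\log g_k,\qquad H=-\sum_{k\geq2}\log y_k .
\]
From \eqref{weights} and \eqref{nu},
\begin{equation}\label{alg}
1-h_k=\frac{y_k}{g_k},\quad1-\frac{\tau h_k}p=\frac1{g_k},\quad
D=p\tau\bar B+\tau H-G,\quad q=p(pS+\tau\bar B+H).
\end{equation}
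If $z\sim\CN(m,1)$ and $u<1$, then $\bE e^{u|z|^2}=(1-u)^{-1}\exp\{u|m|^2/(1-u)\}$. Since
$g_k-1=\tau(1-y_k)$, this gives
\begin{equation}\label{mgf}
\bE_\mu e^{\tau Q/p}=p\exp\{\tau\|\mu\|^2-\tau B(\mu)+G\}.
\end{equation}
For a frequency $\xi$, let $\cV_\xi$ be the set of $\xi'$ such that $|k\xi-k'\xi'|<2\Delta$ for some
$k,k'\leq N$. This relation is symmetric, and $\cV_\xi$ has measure at most $4N^2\Delta$. If a
process $X$ is such that $X(\xi)$ and $X(\xi')$ are independent for $\xi'\notin\cV_\xi$, then bounding
each covariance by the mean of the two variances yields
\begin{equation}\label{dep}
\Var\int X(\xi)\,d\xi\leq4N^2\Delta\int\Var X(\xi)\,d\xi .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:V}]
We have $1/b\leq T^{A+2}$. Fix $A_1$ so large that $T^{1-A_1}(T/b)^2=o(b^\beta)$ for all such $b$.
Since $|V|\leq T/b$, events of probability $O(T^{-A_1+1})$ may then be ignored. Put
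$a=|f_1|\sqrt{S'/2}$, so that $a\geq\sqrt{\rho S}/2$, and choose $C_1$ such that
$a\geq10\sqrt{A_1\ell}$.

The mesh of the grid is chosen so that some grid point $\xi$ has $\gamma(\om-\xi)\geq3/4$. With
probability $1-O(T^{1-A_1})$, the noise in $Z$ has modulus at most $\sqrt{A_1\ell}$ on the whole grid.
By (F2), we then have $|\gamma(\om-\tilde\om)|\geq1/2$, and so $|\tilde\om-\om|\leq C/T$. This holds
for the restricted record too, since $3/4-2/10>1/2$.

Condition on $\om$ and on such a value of $\tilde\om$. For the prolonged second record, (F1) and (F2)
give
\[
\widehat\om=\om+\frac{\zeta'}{\mu+\zeta},\qquad|\mu|\geq a/2,
\]
where $\zeta=\zeta^1(\tilde\om)$ and $\zeta'=\zeta^{\mathrm{id}}(\tilde\om)-\om\zeta$ are jointly
circular. We have $\int\gamma^2\geq c/T$ and $\int u^2\gamma(u)^2du\leq C/T^3$. Hence
\[
\bE|\zeta'|^2=\frac{\int(v-\om)^2\gamma(v-\tilde\om)^2dv}{\int\gamma^2}\leq\frac{C_2^2}{T^2}
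\]
for a constant $C_2$. The event
$\mathcal A=\{|\zeta|\leq\sqrt{A_1\ell},\ |\zeta'|\leq C_2\sqrt{A_1\ell}/T\}$ has probability at least
$1-2T^{-A_1}$. On this event $|\widehat\om-\om|\leq C|\zeta'|/\sqrt S\leq Cb\ell\sqrt{c_1A_1}$. If
$c_1$ is small, \eqref{kernel} shows that $|K_b(\widehat\om-x)|\leq T/b$ on $\mathcal A$, so the
projection is inactive there. The derivative of $K_b$ is at most $T^C$ near $\widehat\om-x$, so
restricting the record has a negligible effect.

On $\mathcal A$, the function $z\mapsto K_b(\om-x+z\zeta'/(\mu+z\zeta))$ is holomorphic in $|z|<2$.
Both $\mathcal A$ and the law of $(\zeta,\zeta')$ are invariant under multiplication by a complex
number of modulus one. The mean value property therefore gives
\[
\bE\{K_b(\widehat\om-x)\mathbf 1_{\mathcal A}\}=K_b(\om-x)\,\bP(\mathcal A).
\]
Moreover, by \eqref{kernel},
\[
\bE\{|K_b(\widehat\om-x)|^2\mathbf 1_{\mathcal A}\}
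\leq\frac{C\,\bE e^{C|\zeta'|/(b\sqrt S)}}{(b+|\om-x|)^2}
\leq\frac{Ce^{C/(Ib^2)}}{(b+|\om-x|)^2}.
\]
It remains to integrate both relations over $\tilde\om$ and $\om$, and to use \eqref{kernel} and
$\vphi\leq M$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:w}]
Each term of $D$ is nonnegative, since $-\tau\log y_k\geq\tau(1-y_k)\geq\log g_k$. The integer $N$ is
the largest $k$ with $k^{2s}<1+1/\nu$. If $S\leq S_0$, then \eqref{nu} keeps $\nu$ away from $0$, so
$D$ is a sum of boundedly many bounded terms.

As $S\to\infty$, \eqref{nu} and $h_k\leq1$ force $\nu\to0$, uniformly in $\tau$. Then
$\nu\sim N^{-2s}$, and comparison with Riemann sums gives, uniformly in $\tau$,
\[
\frac{\bar B}N=\frac1{pN}\sum_{k\geq2}h_k=\iota_\tau+o(1),\qquad\frac HN=2s+o(1),\qquad
\frac GN=\int_0^1\log(p-\tau u^{2s})\,du+o(1).
\]
The first relation gives $N^{2s+1}\sim(L-1)S/\iota_\tau$. Since $\iota_\tau\asymp1$, the orders of
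$N$, $S\nu$ and $q-p^2S$ follow. Integration by parts shows that the last integral equals
$2s\tau(1-p\iota_\tau)$. By \eqref{alg}, $D/N\to(2s+1)p\tau\iota_\tau$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:P}]
Write $Q=|z_1|^2+Q_2$. We use the bounds $e^{-(q-Q)_+}/2\leq\chi\leq e^{-(q-Q)_+}$. Because $s>1/2$,
the ratio $N/\sqrt S$ is as small as we wish when $S_0$ is large. Also $S-C_1\leq S'\leq S$, and (A2)
gives
\begin{equation}\label{Bmu}
B(\mu)\leq\nu S\sum_k(k^{2s}-1)|f_k|^2\leq\bar B\leq CN .
\end{equation}

(i) Under $\bP_0$ the variable $|z_1|^2$ is standard exponential, so
$\bE_0e^{-2(r-|z_1|^2)_+}\leq2e^{-r}$ for every real $r$. Take $r=q-Q_2$. By \eqref{alg},
\[
\alpha\leq2e^{-q}\prod_{k\geq2}(1-h_k)^{-1}=2e^{-q+H+G}=2e^{-p^2S-D}.
\]

(ii) By monotonicity we may divide $\mu$ by $\|f\|$. Then $\|\mu\|^2=S'$, $|\mu_1|^2\geq\rho S'/L$,
and \eqref{Bmu} still holds. Let $\tilde\bP$ have density proportional to $e^{\tau Q/p}$ with respect
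to $\bP_\mu$. By \eqref{mgf}, \eqref{Bmu} and \eqref{alg},
\[
P(\mu)\geq\tfrac12e^{-\tau(q+1)/p}\,\bE_\mu e^{\tau Q/p}\;\tilde\bP(q\leq Q\leq q+1)
\geq c\,e^{-\tau^2S-D}\,\tilde\bP(q\leq Q\leq q+1).
\]
Under $\tilde\bP$ the $z_k$ are independent with laws $\CN(g_k\mu_k,g_k)$. Since
$h_kg_k^2=p^2+O(y_k)$, the variable $Q_2$ has mean $p^2(S-|\mu_1|^2)+O(N)$ and variance $O(S)$. So
with probability at least $1/2$,
\[
\big|\,q-Q_2-p^2|\mu_1|^2\big|\leq C\sqrt S .
\]
Assume without loss of generality that $\mu_1>0$. Condition on such a value of $Q_2$ and on a value
of $\mathrm{Im}\,z_1$ in $[-1,1]$. Since $\mu_1\asymp\sqrt S$, we have $q\leq Q\leq q+1$ as soon as
$\Re z_1$ falls in a certain interval of length $c/\sqrt S$, which lies at bounded distance from its
mean $p\mu_1$. Hence $\tilde\bP(q\leq Q\leq q+1)\geq c/\sqrt S$.

(iii) Since $e^{-(q-Q)_+}=\int_0^\infty e^{-u}\mathbf 1\{Q\geq q-u\}du$, it suffices to prove that
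$\bP_{\mu'}(Q\geq v)\leq C\bP_\mu(Q\geq v)$ for $0\leq v\leq q$. Put $r=\sqrt v-\|\mu\|$, so that
$|r|\leq C\sqrt S$. By the Cauchy--Schwarz inequality,
$\sqrt Q\geq\Re\sum_kh_kz_k\bar\mu_k/\|\mu\|$. Under $\bP_\mu$, by \eqref{Bmu} and
$1-y_k\leq h_k\leq1$, the right side is Gaussian with mean $\|\mu\|+O(N/\sqrt S)$ and variance
$1/2+O(N/S)$. For large $S_0$ it follows that
\[
\bP_\mu(Q\geq v)\geq\bP\{\mathcal N(0,1/2)\geq r+1\}\geq c\,e^{-(r+2)_+^2}.
\]
On the other hand $\|\mu'\|\leq\|\mu\|-c\sqrt S$, by (A2). Under $\bP_{\mu'}$ we have
$\sqrt Q\leq\|\mu'\|+\|\zeta\|$, where $\zeta$ has $N$ independent $\CN(0,1)$ coordinates. Gaussian
concentration gives
\[
\bP_{\mu'}(Q\geq v)\leq\exp\{-(r+c\sqrt S-\sqrt N)_+^2\}\leq e^{-(r+2)_+^2}.
\]

(iv) Only the first $N$ coordinates matter. Apply H\"older's inequality, with exponent $\ell$ on the
likelihood ratio of $\bP_\mu$ to $\bP_{\mu'}$. Since $\chi\leq1$, this gives
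$P(\mu)\leq e\,P(\mu')^{1-1/\ell}$. Finally $P(\mu')\geq e^{-q}/2\geq T^{-C}$, so
$P(\mu')^{-1/\ell}\leq C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:U}]
Write $P=P(\mu^f)$. When $S<S_0$, parts (iii) and (iv) of Lemma \ref{lem:P} are trivially true. In
all cases $N\leq\sqrt\ell$. For $\xi\in\Omega^+$, let $\mu(\xi)$ be the conditional mean of
$(Z(k\xi))_{k\leq N}$ given $\om$.

\emph{Mean.} We work conditionally on $\om$. By (F1), $\zeta^\psi(\xi)-c^\psi(\xi)\zeta^1(\xi)$ is
independent of $(Z(k\xi))_{k\geq1}$. Gaussian integration by parts reads
$\bE\{\zeta\,\Gamma(\zeta)\}=\bE\,\partial_{\bar\zeta}\Gamma(\zeta)$ for $\zeta\sim\CN(0,1)$. Also
\[
\partial_{\bar z_1}(\bar z_1\chi)=\chi\{1+(1-\chi)|z_1|^2\}.
\]
So the term subtracted in \eqref{Phi} has the same mean as
$\zeta^\psi(\xi)\overline{Z(\xi)}\chi_\xi$. With (F2) we get
\[
\bE(\Phi^\psi(\xi)|\om)=\psi(\om)\,r(\mu(\xi)),\qquad r(\mu)=\mu_1\bE_\mu(\bar z_1\chi).
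\]
Differentiating the Gaussian density in $\mu_1$ shows that
\[
r(\mu)=|\mu_1|^2\Big\{P(\mu)+\frac{\partial P(\mu)}{\partial|\mu_1|^2}\Big\}\geq|\mu_1|^2P(\mu).
\]
If $|\xi-\om|\geq\Delta$, then $\mu_1(\xi)=0$ and $r(\mu(\xi))=0$. If $|\xi-\om|<\Delta$, then
\begin{equation}\label{near}
\mu_k(\xi)=\mu^f_k\,\gamma(k(\om-\xi)),\qquad k\leq N,
\end{equation}
which depends on $\xi$ and $\om$ only through their difference. Hence
$m_f=\Delta^{-1}\int_{\Omega^+}r(\mu(\xi))d\xi$ does not depend on $\om$. For
$|\xi-\om|\leq1/(T\ell^2)$, \eqref{near} gives
$\sum_{k\leq N}|\mu_k(\xi)-\mu_k^f|^2\leq CSN^2/\ell^4\leq1/\ell$. By Lemma \ref{lem:P}(iv),
$r(\mu(\xi))\geq cSP$ for these $\xi$, and so $m_f\geq c\ell^{-7}SP$. The Cauchy--Schwarz inequality,
\eqref{near} and monotonicity also give $r(\mu(\xi))^2\leq C\ell^2P$, whence $m_f^2\leq C\ell^2P$.

\emph{Variance.} The conditional mean has variance at most
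$m_f^2\int\psi^2\vphi\leq C\ell^2P/b$. By (F1) and \eqref{dep},
\begin{equation}\label{cv}
\bE\Var(U^\psi|\om)\leq\frac{4N^2}\Delta\int_{\Omega^+}\bE|\Phi^\psi(\xi)|^2d\xi .
\end{equation}
Put $\psi_*(\xi)=\sup_{|v-\xi|\leq\Delta}|\psi(v)|$. Since $b\geq\Delta$, we have
$\int_{\Omega^+}\psi_*^2\leq C/b$. Given $\om$, the bracket in \eqref{Phi} has $L^{2\ell}$ norm at
most $C\ell\,\psi_*(\xi)$, because $S\leq C_1\ell$. As $T^{-C}\leq\chi\leq1$, H\"older's inequality
gives
\[
\bE(|\Phi^\psi(\xi)|^2\,|\,\om)\leq C\ell^2\psi_*(\xi)^2\,\bE(\chi_\xi^2|\om).
\]
Fix $\xi$. We have $\mu(\xi)=0$, and hence $\bE(\chi_\xi^2|\om)=\alpha$, unless $|k\xi-k'\om|<\Delta$
for some $k\leq N$ and $k'\leq3N$. The latter event has probability at most $CN^2\Delta$. On it we
distinguish two cases.

If $|\xi-\om|<\Delta$, then $\bE(\chi_\xi^2|\om)\leq P$ by \eqref{near} and monotonicity. Suppose now
that $|\xi-\om|\geq\Delta$. Each harmonic of $f$ contributes to at most one coordinate of $\mu(\xi)$,
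and each coordinate receives at most one harmonic. By (A1) the first harmonic contributes to none. So
$\|\mu(\xi)\|^2\leq\|\mu^f\|^2-|\mu_1^f|^2$, and $\bE(\chi_\xi^2|\om)\leq CP$ by Lemma
\ref{lem:P}(iii).

Altogether $\bE\chi_\xi^2\leq\alpha+CN^2\Delta P$. Inserting this in \eqref{cv} proves the variance
bound. Finally, $\Phi^\psi(\xi)$ is a smooth function of $N+1$ Fourier statistics, whose gradient is
bounded by $T^C$ times a cubic polynomial in their moduli. The last assertion of the lemma follows.
\end{proof}

The next lemma constructs the least favourable waveforms. Their likelihood ratio is dominated by a
function of the same criterion $Q$, which explains why the upper and lower bounds agree.

\begin{lem}\label{lem:prior}
Let $S_0\leq S\leq\ell$ and $S\leq\bar S\leq S(1+C/\ell)$. There is a law $\pi$ on the waveforms in
$F$ with norm one and no harmonic above $N$, such that
\[
\Lambda(z)=\int\exp\Big(2\sqrt{\bar S}\,\Re\sum_{k\leq N}z_k\bar f_k-\bar S\Big)\pi(df)
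\]
satisfies $\bE_0\Lambda^p\leq C\sqrt N\,e^{p\tau S-D}$.
\end{lem}

\begin{proof}
Let $\mu_2,\dots,\mu_N$ be independent with laws $\CN(0,v_k)$, where $v_k=h_k/(py_k)$, and let
$\mu_k=0$ for $k>N$. Then $B(\mu)$ is a sum of independent exponential variables with means
$h_k/p\leq1$, at least $cN$ of which exceed $c$. By \eqref{nu} its mean is $\bar B$, and its variance
is of order $N$. After standardization, its characteristic function tends to the Gaussian one as
$N\to\infty$ and is dominated by $(1+cu^2)^{-1}$. Its density therefore converges uniformly, and
$\bP(\bar B-1\leq B(\mu)\leq\bar B)\geq c/\sqrt N$. Since $s>1/2$, we also have
$\sum_kv_k\leq C/\nu\leq CS/N$. By Markov's inequality, the event
\[
\mathcal B=\Big\{\bar B-1\leq B(\mu)\leq\bar B,\ \ \sum_{k\geq2}|\mu_k|^2\leq(1-\rho)S\Big\}
\]
has probability at least $c/\sqrt N-C/N$, which is of order at least $N^{-1/2}$ for large $S_0$.

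Condition on $\mathcal B$, put $\mu_1=(S-\sum_{k\geq2}|\mu_k|^2)^{1/2}$ and $f_k=\mu_k/\sqrt S$, and
let $\pi$ be the law of $f$. Then $\|f\|=1$, $|f_1|^2\geq\rho$ and
$\sum_kk^{2s}|f_k|^2=1+B(\mu)/(\nu S)\leq L$. So $f\in F$.

We have $2\mu_1\Re z_1\leq|z_1|^2/p+p\mu_1^2$ and $p=g_k+\tau y_k$. On $\mathcal B$ this gives
\[
2\Re\sum_{k\leq N}z_k\bar\mu_k-S\leq\frac{|z_1|^2}p+\tau S-\tau\bar B+1
+\sum_{k=2}^N\big(2\Re z_k\bar\mu_k-g_k|\mu_k|^2\big).
\]
For the unconditioned Gaussian variable $\mu_k$, since $1+g_kv_k=1/y_k$,
\[
\bE\exp\big(2\Re z_k\bar\mu_k-g_k|\mu_k|^2\big)=y_k\exp(h_k|z_k|^2/p).
\]
Put $a=\bar S/S\geq1$. Applying these two relations at $\sqrt a\,z$ and dividing by $\bP(\mathcal B)$,
we obtain
\[
\Lambda(z)\leq C\sqrt N\exp\{aQ(z)/p+\tau S-\tau\bar B-H\}.
\]
Now $\bE_0\Lambda^p=\int\bE_{\sqrt a\mu}\Lambda^\tau\,d\pi$. Since $\tau/p\leq1/2$, the function
$a\mapsto\log\bE_{\sqrt a\mu}e^{a\tau Q/p}$ has derivative $O(S)$ near $a=1$, and here
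$(a-1)S\leq C$. By \eqref{mgf}, on $\mathcal B$ we thus have
$\bE_{\sqrt a\mu}e^{a\tau Q/p}\leq C\exp(\tau S-\tau\bar B+G)$. Therefore
\[
\bE_0\Lambda^p\leq C\sqrt N\exp(p\tau S-p\tau\bar B-\tau H+G),
\]
which is the claim, by \eqref{alg}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:info}]
By data processing, the squared Hellinger distance is always at most
$\int d^2/\vphi_0\leq\varepsilon\|d\|_1$. This settles the case $S\geq\ell$. Let $S<\ell$.

\emph{A more informative experiment.} Put $T''=T(1+1/\ell)$ and
$\bar w=(1+1/\ell)\,\eta_\Delta*\mathbf 1_{[-T''/2,T''/2]}$. Then $\bar w\geq1$ on $[-T/2,T/2]$, and
$\bar S=\|\bar w\|_2^2/(2\sigma^2)$ lies between $S$ and $S(1+1/\ell)^3$. Consider the observation
\[
d\bar Y(t)=\bar w(t)f(\om t)\,dt+\sigma\,dW(t),\qquad t\in\dR .
\]
A record of model \eqref{model} can be simulated from it as
$\bar w^{-1}d\bar Y+\sigma(1-\bar w^{-2})^{1/2}dW'$. So it is enough to prove the bound for $\bar Y$.

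Let $\bP_0$ be the law of pure noise, and let
$\bar Z(\xi)=(\sigma\|\bar w\|_2)^{-1}\int\bar w(t)e^{-i\xi t}d\bar Y(t)$. The Fourier transform of
$\bar w$ is supported in $[-\Delta,\Delta]$. Hence (F1) holds for $\bar Z$, and the likelihood ratio
given $(f,\om)$ is
\begin{equation}\label{LR}
\exp\Big(2\sqrt{\bar S}\,\Re\sum_k\bar Z(k\om)\bar f_k-\bar S\|f\|^2\Big),
\end{equation}
where $\bar f_k$ is the conjugate of $f_k$. If $S\geq S_0$, draw $f$ from the law of Lemma
\ref{lem:prior}. If $S<S_0$, take $N=1$ and $f_1$ uniform on the unit circle. Let $\Lambda_\om$ be the
average of \eqref{LR} over $f$. Under $\bP_0$ it has mean one, its law does not depend on $\om$, and
it is independent of $(\Lambda_{\om'})_{\om'\notin\cV_\om}$.

\emph{Truncation.} We write $\Lambda_\om=\Lambda'_\om+\Lambda''_\om$, with nonnegative terms, in such
a way that
\begin{equation}\label{delta}
\bE_0\Lambda''_\om+N^2\Delta\Var_0\Lambda'_\om\leq\delta:=\ell^C\Pi .
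\end{equation}
If $S\geq S_0$, take $\Lambda'_\om=\Lambda_\om\mathbf 1\{\Lambda_\om\leq T\}$. Then
$\bE_0\Lambda''_\om\leq T^{-\tau}\bE_0\Lambda_\om^p$ and
$\bE_0(\Lambda'_\om)^2\leq T^{1-\tau}\bE_0\Lambda_\om^p$, so \eqref{delta} follows from Lemma
\ref{lem:prior}. If $S<S_0$, take $\Lambda'_\om=\Lambda_\om$. Then
$\Var_0\Lambda_\om=\int_0^1e^{2\bar S\cos2\pi u}du-1\leq CS^2$, and \eqref{delta} holds because
$\Pi\asymp S^2/T$. By \eqref{dep}, for every $\phi\in L^2(\Omega)$,
\begin{equation}\label{varL}
\Var_0\int\Lambda'_\om\phi(\om)\,d\om\leq4\delta\|\phi\|_2^2 .
\end{equation}

\emph{The divergence.} If $\delta>1/8$, data processing suffices. Let $\delta\leq1/8$, and put
\[
\Lambda^{(0)}=\int\Lambda_\om\vphi_0(\om)\,d\om,\qquad X'=\int\Lambda'_\om d(\om)\,d\om,\qquad
X''=\int\Lambda''_\om d(\om)\,d\om .
\]
The squared Hellinger distance is at most $\bE_0\{(X'+X'')^2/\Lambda^{(0)}\}$. Both $|X''|$ and
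$|X'+X''|$ are at most $\varepsilon\Lambda^{(0)}$. Since $\int d=0$, the variable $X'$ is centred. By
\eqref{delta} and \eqref{varL}, the event $\{\Lambda^{(0)}\geq1/2\}$ contributes at most
\[
4\,\bE_0(X')^2+2\varepsilon\,\bE_0|X''|\leq16\delta\|d\|_2^2+2\delta\varepsilon\|d\|_1
\leq C\delta\varepsilon\|d\|_1 .
\]
Its complement contributes at most
$\varepsilon\int|d(\om)|\,\bE_0(\Lambda_\om\mathbf 1\{\Lambda^{(0)}<1/2\})\,d\om$. For each $\om$, the
variable $X_\om=\int_{\Omega\setminus\cV_\om}\Lambda'_{\om'}\vphi_0(\om')d\om'$ is at most
$\Lambda^{(0)}$ and is independent of $\Lambda_\om$. Its mean is at least
$(1-\delta)(1-4MN^2\Delta)\geq3/4$, and its variance is at most $4M\delta$. Hence
\[
\bE_0\big(\Lambda_\om\mathbf 1\{\Lambda^{(0)}<1/2\}\big)\leq\bP_0(X_\om<1/2)\leq64M\delta ,
\]
which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{invisible}]
We use the experiment $\bar Y$ of the preceding proof, now with $N=\lceil\ell^2\rceil$ and a fixed
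waveform. Deleting the harmonics above $N$ changes the law of $\bar Y$ by at most
$C\sqrt SN^{-s}=o(1)$ in total variation. For the truncated waveform, let $\Lambda_\om$ be given by
\eqref{LR}. It satisfies
$T^{-\tau}\bE_0\Lambda_\om^p\leq T^{-\tau}e^{p\tau\bar S}\leq CT^{-\kappa(\lambda)}$. Truncation at
level $T$ therefore gives \eqref{delta} and \eqref{varL} with $\delta=\ell^CT^{-\kappa(\lambda)}$. It
follows that
\[
\bE_0\Big|\int\Lambda_\om\vphi(\om)\,d\om-1\Big|\leq2\delta+2\sqrt{M\delta}\longrightarrow0 .
\qedhere
\]
\end{proof}

\end{document}
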